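\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}

\title{The Price of Continuous Time in Accelerated Gradient Methods:\\ Sharp Step Size and Optimal Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that one gradient evaluation of an $L$-smooth convex function is worth exactly $\sqrt{2/L}$ units of time in the equation $\ddot X+\gamma(t)\dot X+\nabla f(X)=0$. For any shorter time step and a general class of dampings, the locally averaged iterates of an explicit momentum scheme are the orthogonal projection of an exact solution of this equation, for another smooth convex function on a larger space. Hence dimension-free convergence rates of the equation pass to the scheme, however they were proved. After a short warm start, so do their leading constants. No deterministic first-order method does this with a longer step. It follows that no regular damping improves on the bound $2\|x_0-x^\star\|^2/t^2$ attained by $3/t$. The construction also gives the exact worst-case decay exponent for the damping $r/t$ at condition number $\kappa$, which is $2r(\sqrt\kappa+1)/(3\sqrt\kappa+1)$.
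\end{abstract}

\section{Introduction}

Consider minimizing a convex function $f$ on $\R^n$ that has an $L$-Lipschitz gradient, a minimizer $x^\star$ and minimum value $f^\star$. \citet{SBC} showed that the accelerated method of \citet{Nesterov} tends, as the step size vanishes, to the ordinary differential equation (ODE)
\begin{equation}\label{eq:ode}
\ddot X+\gamma(t)\dot X+\nabla f(X)=0,\qquad X(0)=x_0,\quad \dot X(0)=0,
\end{equation}
with $\gamma(t)=3/t$. For this damping they gave a short proof that
\begin{equation}\label{eq:sbc}
f(X(t))-f^\star\le \frac{2\|x_0-x^\star\|^2}{t^2}.
\end{equation}
They ended by asking for a general theory that carries properties of such equations over to algorithms. The question has a quantitative side. A bound like \eqref{eq:sbc} is measured in time and does not involve $L$, whereas an algorithm pays in gradient evaluations. How much time does one evaluation buy?

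Approximating trajectories does not answer this. At time steps of order $1/\sqrt L$ the iterates need not follow the solution. Moreover, the heavy-ball method has the same limit equation as Nesterov's method for strongly convex functions \citep{Shi}, and yet it does not accelerate \citep{Goujaud}. The usual approach is therefore to translate proofs. \citet{Wilson} and \citet{SanzSerna} pair continuous Lyapunov functions with discrete ones. The weak discrete gradients of \citet{Ushiyama} let one Lyapunov argument serve many discretizations. \citet{KimYang} develop a continuous analog of the performance estimation method of \citet{DroriTeboulle}. All of these start from a proof of a particular form.

In this work, we transfer results without looking at their proofs. Fix $\vartheta\in[1/2,1)$ and the time step $h=\sqrt{2\vartheta/L}$. Starting from $x_0$ and $u_0=0$, define
\begin{equation}\label{eq:scheme}
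y_k=x_k+u_k,\qquad x_{k+1}=y_k-\frac1L\nabla f(y_k),\qquad u_{k+1}=\beta_{k+1}\big(u_k-h^2\nabla f(y_k)\big),
\end{equation}
where $\beta_k\approx1-h\gamma(kh)$. For $\vartheta=1/2$ this is Nesterov's scheme. Shorter steps are obtained by overestimating $L$.

Our main result, Theorem~\ref{thm:main}, attaches to each run of \eqref{eq:scheme} a smooth convex function $F$ on a larger space and an exact solution of \eqref{eq:ode} for $F$. This solution projects onto a short moving average of the iterates, and its objective values dominate those of the average. A dimension-free theorem about the ODE, applied to $F$, is then a theorem about the run. The result covers general dampings and strongly convex objectives, and it holds at a fixed step size over arbitrarily long times.

We highlight two groups of consequences, the first for algorithms and the second for the ODE itself.

\subsection{The Largest Step}

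Nesterov's scheme advances time by $1/\sqrt L$ per gradient. The optimized gradient method of \citet{KimFessler} is faster by a factor $\sqrt2$, and its formal limit is the same ODE run $\sqrt2$ times as fast \citep{Park}. We show that this speed does not depend on a special damping or a special Lyapunov function. Every step below $\sqrt{2/L}$ transfers every worst-case rate, and known oracle lower bounds rule out any longer step. For instance, \eqref{eq:sbc} alone yields methods whose error is arbitrarily close to the minimax error, constant included.

\subsection{Two Questions about Friction}

\citet{SBC} observed that, among the dampings $r/t$, their bound is best at $r=3$, and they asked what lies behind this constant. Because our step is sharp, oracle lower bounds pass back to the ODE without loss. We find that $3/t$ is minimax optimal, at every time, among all regular dampings. A better damping would give an algorithm that beats the oracle complexity of smooth convex minimization.

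For strongly convex $f$ and damping $r/t$ with $r\ge3$, they proved the rate $O(t^{-2r/3})$. They expected $O(t^{-r})$ from the quadratic case and left the gap open. We show that the exact dimension-free exponent at condition number $\kappa$ is
\begin{equation}\label{eq:alpha}
\alpha^\star=\frac{2(\sqrt\kappa+1)}{3\sqrt\kappa+1}\,r .
\end{equation}
It is less than $r$ for every $\kappa>1$ and tends to $2r/3$ as $\kappa\to\infty$.

\subsection{Outline and Notation}

Section~\ref{sec:embed} states the embedding theorem, whose proof occupies Appendices A and B. Section~\ref{sec:scheme} draws its consequences for the scheme, and Section~\ref{sec:friction} answers the two questions about friction.

For $0\le\mu\le L$, let $\Sc_{\mu,L}(\Hc)$ be the class of functions on a real Hilbert space $\Hc$ that are $\mu$-strongly convex, have an $L$-Lipschitz gradient and attain their minimum. Thus $\mu=0$ is the convex case. We write $\Sc_{\mu,\infty}$ for the union over $L$. All Hilbert spaces are separable. The energy of a solution of \eqref{eq:ode} for a function $F$ is $\En(t)=F(X(t))-F^\star+\|\dot X(t)\|^2/2$.

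\section{The Embedding}\label{sec:embed}

We first specify the dampings. Let $A\ge1$, $0\le\nu\le\sqrt\mu$ and $\omega(t)=1/t+\nu$. A locally Lipschitz function $\gamma$ on $(0,\infty)$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
A^{-1}\min\{1/t,\sqrt\mu\}\le\gamma(t)\le A\,\omega(t),\qquad |\dot\gamma(t)|\le A\,\omega(t)^2 .
\end{equation}
For $\mu=0$ this says only that $\gamma\ge0$ and that $t\gamma$ and $t^2\dot\gamma$ are bounded. For $\mu>0$ it also allows constant dampings of order $\sqrt\mu$. We do not assume monotonicity or the existence of a Lyapunov function. Coefficients $\beta_k\in[0,1]$ \emph{match} $\gamma$ if
\begin{equation}\label{eq:match}
|1-\beta_k-h\gamma(kh)|\le A\,(h\,\omega(kh))^{4/3},\qquad k\ge1 .
\end{equation}
After enlarging $A$, the choice $\beta_k=e^{-h\gamma(kh)}$ always matches $\gamma$, and $(k-1)/(k+r-1)$ matches $r/t$.

Write $g_k=\nabla f(y_k)$. The discrete energy is $E_0=2(f(x_0)-f^\star)$ and
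\[
E_k=f(y_{k-1})-f^\star-\frac{\|g_{k-1}\|^2}{2L}+\frac{\|u_k\|^2}{2h^2},\qquad k\ge1 .
\]
The descent lemma gives $E_k\ge f(x_k)-f^\star+\|u_k\|^2/(2h^2)$.

Put $z_k=y_k-u_k/(2\vartheta)$, with $z_k=x_0$ for $k<0$. In Nesterov's scheme $z_k=x_k$. Let $B$ be the centered cubic B-spline, and define
\[
Z(t)=\sum_jB(t/h-j)\,z_j,\qquad \bar x(t)=\int_0^1Z\big(t-\sigma h\,(h\,\omega(t))^{-2/3}\big)\dd\sigma .
\]
Thus $\bar x(kh)$ is an explicit average of $O(k^{2/3})$ consecutive points $z_j$, and it costs $k+1$ gradient evaluations.

\begin{theorem}\label{thm:main}
Fix $A\ge1$, $\vartheta\in[1/2,1)$ and $\lambda\in(0,1)$. There is a constant $C$, depending only on these numbers, with the following property. Let $f\in\Sc_{\mu,L}(\R^n)$ with $0\le\mu\le L/C$. Let $\gamma$ be admissible, run \eqref{eq:scheme} with matching coefficients, and let $Ch\le T\le\infty$. Suppose that
\[
D^2=\sup_{kh\le\min\{T,\,\mu^{-1/2}\}}\Big(\|x_k-x^\star\|^2+(k+1)^2h^2E_k\Big)
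\quad\text{and}\quad
\chi=(\mu/L)^{1/6}(1+\nu T)
\]
are finite, where $0\cdot\infty=0$. Then there are a Hilbert space $\Hc\supset\R^n$, a function $F\in\Sc_{\lambda\mu,CL}(\Hc)$ with minimum $f^\star$ at $x^\star$, and a solution of
\[
\ddot X+\gamma(t)\dot X+\nabla F(X)=0,\qquad\dot X(0)=0,
\]
such that, for all finite times $t$ and $kh$ in $[Ch,T]$:
\begin{enumerate}
\item[(i)] the orthogonal projection of $X(t)$ onto $\R^n$ is $\bar x(t)$;
\item[(ii)] $f(\bar x(t))\le F(X(t))$ and $f(x_k)-f^\star\le E_k\le\En(kh)$;
\item[(iii)] $\|X(0)-x^\star\|^2\le e^{C\chi}\big(\|x_0-x^\star\|^2+C(h^2E_0)^{1/6}D^{5/3}\big)$.
\end{enumerate}
\end{theorem}

The function $F$ depends on the run and is used only in the analysis. Note that $\chi=0$ in the convex case. The power of $D$ in (iii) is less than $2$, which will allow us to eliminate $D$.

Here is the idea. Take the spline $Z$ as a trajectory and define the force on it by the ODE. This force and a suitable potential nearly satisfy the inequalities that characterize a smooth convex function. Two things go wrong. The scheme loses more energy than friction accounts for, and at some steps the inequalities fail by an amount comparable to the whole energy.

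We pump the surplus energy into fast oscillators in new coordinates. These oscillators add slack to the convexity inequalities, in proportion to the energy they hold. We also run slightly delayed copies of $Z$ in orthogonal directions. Bad steps are rare, so only a few copies meet one at any given time. What remains is a small fraction of the energy, and a small reserve pays for it.

Several of these ideas have precedents. Modeling dissipation by a bath of oscillators is classical in physics \citep{FKM}. Building functions from interpolation inequalities is the basis of exact performance estimation \citep{THG}. \citet{Kerger} obtain a black-box theorem for inexact oracles by replacing the objective with another convex function.

\subsection{Basic Properties}\label{sec:basic}

\noindent\textbf{Energy.} The threshold $\vartheta<1$ comes from the following computation.

\begin{lemma}\label{lem:energy}
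Let $v_k=u_k-h^2g_k$. For any coefficients $\beta_k\in[0,1]$,
\[
E_k-E_{k+1}=d_k+\frac{1-\beta_{k+1}^2}{2h^2}\|v_k\|^2,\qquad\text{where}\quad d_k\ge\frac{1-\vartheta}{L}\|g_k\|^2 .
\]
\end{lemma}

\begin{proof}
The identity holds with $d_k=E_k-(f(y_k)-f^\star)+\|g_k\|^2/(2L)-\|v_k\|^2/(2h^2)$. For $k\ge1$, substitute $y_{k-1}-y_k=g_{k-1}/L-u_k$ into the standard inequality
\[
f(y_{k-1})\ge f(y_k)+\ip{g_k}{y_{k-1}-y_k}+\frac{\|g_k-g_{k-1}\|^2}{2L}.
\]
This gives
\[
E_k\ge f(y_k)-f^\star+\frac{\|g_k\|^2}{2L}-\ip{g_k}{u_k}+\frac{\|u_k\|^2}{2h^2},
\]
which also holds for $k=0$. The last two terms add up to $\|v_k\|^2/(2h^2)-\vartheta\|g_k\|^2/L$.
\end{proof}

In particular, $E_k$ is nonincreasing. The quantities $f(y_k)-f^\star$, $\|u_k\|^2/h^2$, $\|v_k\|^2/h^2$ and $\sum_{j\ge k}\|g_j\|^2/L$ are all at most a constant times $E_k$.

\medskip\noindent\textbf{Dimension.} Equation \eqref{eq:ode} for $F$ is equivalent to
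\begin{equation}\label{eq:volterra}
\dot X(t)=-\int_0^t e^{-\int_\tau^t\gamma}\,\nabla F(X(\tau))\dd\tau .
\end{equation}
Picard iteration gives a unique global solution in any Hilbert space. Restrict $F$ to increasing finite-dimensional subspaces that contain $X(0)$ and $x^\star$ and have dense union. The restrictions belong to the same class as $F$. By \eqref{eq:volterra} and Gronwall's inequality, their solutions and velocities converge to $X$ and $\dot X$ on bounded intervals. Hence a bound that holds on every $\R^n$ with the same constants also holds on $\Hc$.

\medskip\noindent\textbf{Interpolation.} Let $\mu<L$. Suppose that a family of triples $(X_i,G_i,\Phi_i)\in\Hc\times\Hc\times\R$, of any cardinality, satisfies
\begin{equation}\label{eq:interp}
\Phi_i-\Phi_j\ge\ip{G_j}{X_i-X_j}+\frac\mu2\|X_i-X_j\|^2+\frac{\|G_i-G_j-\mu(X_i-X_j)\|^2}{2(L-\mu)}
\end{equation}
for all $i,j$. Then there is a $\mu$-strongly convex $F$ on $\Hc$, with $L$-Lipschitz gradient, such that $F(X_i)=\Phi_i$ and $\nabla F(X_i)=G_i$. For $\mu=0$ this is Theorem 2.4 of \citet{ALM}. The general case follows by subtracting $\mu\|\cdot\|^2/2$.

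\section{From the ODE to the Scheme}\label{sec:scheme}

In this section the assumptions on $f$, $\gamma$ and $\beta_k$ are those of Theorem~\ref{thm:main}. We write $R=\|x_0-x^\star\|$, and $C$ denotes constants depending only on $A,\vartheta,\lambda$.

\subsection{Rates with Their Constants}

Define the worst-case rate of the ODE by
\[
\Rc_\gamma(T;\mu,L)=\sup\frac{F(X(T))-F^\star}{\|X(0)-x^\star\|^2},
\]
where the supremum is over all $n$, all $F\in\Sc_{\mu,L}(\R^n)$, all minimizers $x^\star$ and all solutions starting at rest.

\begin{theorem}\label{thm:lossless}
Let $N\ge C$. Take $\lceil N^{8/9}\rceil$ steps of Nesterov's original scheme, and start \eqref{eq:scheme} from the resulting point. Then $\bar x(Nh)$ costs $N+\lceil N^{8/9}\rceil+1$ gradient evaluations in total, and
\[
f(\bar x(Nh))-f^\star\le e^{C\chi}\,(1+CN^{-1/9})\,\Rc_\gamma(Nh;\lambda\mu,CL)\,R^2,
\]
where $\chi$ is taken with $T=Nh$.
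\end{theorem}

\begin{proof}
After $m$ steps, Nesterov's scheme has error at most $2LR^2/(m+1)^2$ and is within distance $R$ of $x^\star$. Both facts follow from the proof of Theorem 6 in \citet{SBC}, where the iterate is a convex combination of auxiliary points that stay within distance $R$.

The second run therefore has $h^2E_0\le CR^2N^{-16/9}$. By Lemma~\ref{lem:energy}, each of its steps has length at most $Ch\sqrt{E_0}$. Hence $D^2\le C(R^2+N^2h^2E_0)\le CR^2N^{2/9}$, and
\[
(h^2E_0)^{1/6}D^{5/3}\le CR^2N^{-8/27+5/27}=CR^2N^{-1/9}.
\]
Now apply parts (ii) and (iii) of Theorem~\ref{thm:main}.
\end{proof}

The same proof transfers worst-case bounds on the distance to $x^\star$ and on the energy.

\subsection{Rates for All Time}

Bounds on the energy transfer to the last iterate, with no averaging and no warm start.

\begin{theorem}\label{thm:alltime}
(a) Let $\mu=0$. Suppose that, for some $K$, all solutions of \eqref{eq:ode} for functions in $\Sc_{0,\infty}$, in all dimensions, satisfy
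\begin{equation}\label{eq:accel}
\|X(t)-x^\star\|^2+t^2\En(t)\le K\|X(0)-x^\star\|^2,\qquad t>0 .
\end{equation}
Then $\|x_k-x^\star\|^2+(kh)^2(f(x_k)-f^\star)\le K'R^2$ for all $k$, where $K'$ depends only on $A,\vartheta,K$. If in addition all such solutions in Hilbert spaces converge weakly, then $x_k$ converges. If they all satisfy $\En(t)=o(t^{-2})$, then $f(x_k)-f^\star=o(k^{-2})$.

(b) Let $\mu>0$. Suppose that $\En(t)\le\psi(t)\|X(0)-x^\star\|^2$ for all functions in $\Sc_{\lambda\mu,CL}$, in all dimensions. Then for all $k\ge C$,
\[
f(x_k)-f^\star\le Ce^{C(\mu/L)^{1/6}\nu kh}\,\psi(kh)\,\frac{f(x_0)-f^\star}{\mu}.
\]
\end{theorem}

\begin{proof}
(a) Apply Theorem~\ref{thm:main} with finite $T$. By Lemma~\ref{lem:energy} and the definition of $\bar x$,
\begin{equation}\label{eq:close}
\|x_k-\bar x(kh)\|\le Ck^{2/3}h\sqrt{E_{\lfloor k/2\rfloor}},\qquad k\ge C .
\end{equation}
By (i), (ii), \eqref{eq:accel} and \eqref{eq:close}, the terms with $k\ge C$ in the definition of $D^2$ are at most $CK\|X(0)-x^\star\|^2$. The other terms are at most $CR^2$, because $h^2E_0\le2R^2$. Part (iii) now gives
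\[
D^2\le C(1+K)\big(R^2+R^{1/3}D^{5/3}\big).
\]
So $D^2\le K'R^2$, uniformly in $T$. We may therefore apply Theorem~\ref{thm:main} with $T=\infty$. The remaining claims follow from (i), (ii) and \eqref{eq:close}, whose right-hand side tends to zero.

(b) We have $\|x_k-x^\star\|^2\le2E_0/\mu$, so $D^2\le CE_0/\mu$. Apply (ii) and (iii) with $T=kh$.
\end{proof}

For example, the energy functionals of \citet{SBC} give \eqref{eq:accel} for $\gamma=r/t$ with $r\ge3$. For $r>3$ the two additional hypotheses were proved by \citet{ACPR} and \citet{May}. Part (a) then applies to every $\vartheta<1$ and every sequence $\beta_k=1-r/k+O(k^{-4/3})$ in $[0,1]$.

\subsection{Optimality of the Step}\label{sec:step}

We use two published lower bounds. Consider any deterministic method that evaluates $(f,\nabla f)$ at $N$ points and returns $\hat x$, and let $n$ be large enough. \citet{Drori} shows that
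\begin{equation}\label{eq:drori}
\sup_{f\in\Sc_{0,L}(\R^n)}\frac{f(\hat x)-f^\star}{R^2}\ge(1-o(1))\frac{L}{N^2},
\end{equation}
where the $o(1)$ term depends only on $N$. \citet{DroriTaylor} show that
\begin{equation}\label{eq:dt}
\sup_{f\in\Sc_{\mu,L}(\R^n)}\frac{\|\hat x-x^\star\|^2}{R^2}\ge\big(1-\sqrt{\mu/L}\big)^{2N}.
\end{equation}

\begin{corollary}\label{cor:step}
For $h>\sqrt{2/L}$, no deterministic method with $(1+o(1))N$ evaluations satisfies the conclusion of Theorem~\ref{thm:lossless}, even for $\mu=0$ and $\gamma=3/t$.
\end{corollary}

\begin{proof}
By \eqref{eq:sbc}, its error would be at most $(2+o(1))R^2/(Nh)^2$. This contradicts \eqref{eq:drori}.
\end{proof}

The same threshold appears under strong convexity. For the constant damping $3\sqrt{\mu/2}$, \citet{ADR22} prove that $f(X(t))-f^\star\le Ke^{-\sqrt{2\mu}\,t}(f(x_0)-f^\star)$ with an absolute constant $K$. Use this with $\lambda\mu$ in place of $\mu$. Theorem~\ref{thm:lossless} then gives the decay rate $(2\sqrt{\lambda\vartheta}-o(1))\sqrt{\mu/L}$ per gradient as $\mu/L\to0$, which approaches the limit \eqref{eq:dt} as $\lambda,\vartheta\to1$.

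Methods that attain \eqref{eq:drori} and the rate in \eqref{eq:dt} are known \citep{KimFessler,VanScoy}. Here both rates come from the ODE through a single theorem.

\section{Friction}\label{sec:friction}

\subsection{The Optimal Damping}

Lower bounds for optimization flows have been obtained by normalizing time through the curvature of the objective or through numerical stability \citep{MuehlebachJordan,Essential}. The sharp step gives exact constants for \eqref{eq:ode}.

\begin{theorem}\label{thm:damping}
(a) Let $\gamma\ge0$ be locally Lipschitz on $(0,T]$, with $t\gamma$ and $t^2\dot\gamma$ bounded. Then
\[
\Rc_\gamma(T;0,\infty)\ge\frac{2}{T^2},
\]
and equality holds for $\gamma=3/t$.

(b) Let $\gamma$ be admissible for some $\mu>0$, and let $c>\sqrt{2\mu}$. Then there is a finite $L$ such that $e^{cT}\Rc_\gamma(T;\mu,L)$ is unbounded as $T\to\infty$.
\end{theorem}

\begin{proof}
(a) Extend $\gamma$ by $\gamma(T)T/t$ for $t>T$, so that it is admissible with $\mu=0$. Fix $\vartheta$, and take $h=T/N$ and $L=2\vartheta/h^2$. Theorem~\ref{thm:lossless} and \eqref{eq:drori} give
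\[
(1+CN^{-1/9})\,\Rc_\gamma(T;0,\infty)\ge(1-o(1))\frac{L}{N^2}=(1-o(1))\frac{2\vartheta}{T^2}.
\]
Let $N\to\infty$ and then $\vartheta\to1$. The equality case follows from \eqref{eq:sbc}.

(b) After enlarging $A$, the damping is also admissible for $\mu'=\mu/\lambda$. Apply Theorem~\ref{thm:lossless} and \eqref{eq:dt} to $\Sc_{\mu',L}$, and use $f(x)-f^\star\ge\mu'\|x-x^\star\|^2/2$. We obtain
\[
\limsup_{N\to\infty}\frac{-\log\Rc_\gamma(Nh;\mu,CL)}{Nh}\le-\frac2h\log\big(1-\sqrt{\mu'/L}\big)+C(\mu'/L)^{1/6}\nu .
\]
As $L\to\infty$, the right-hand side tends to $\sqrt{2\mu/(\lambda\vartheta)}$. This is less than $c$ when $\lambda$ and $\vartheta$ are close to $1$.
\end{proof}

Part (b) says that no admissible time-varying damping has a better exponent than the constant damping $3\sqrt{\mu/2}$ on the class of all smooth $\mu$-strongly convex functions.

\subsection{The Exact Exponent under Strong Convexity}

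\begin{theorem}\label{thm:exponent}
Let $\gamma=r/t$ with $r>0$. Let $0<\mu<L$ and $\kappa=L/\mu$, and define $\alpha^\star$ by \eqref{eq:alpha}. For every $f\in\Sc_{\mu,L}$,
\[
f(X(t))-f^\star\le\frac{C_r\,(f(x_0)-f^\star)}{(\sqrt\mu\,t)^{\alpha^\star}},
\]
where $C_r$ depends only on $r$. For every $\alpha>\alpha^\star$ there are a Hilbert space $\Hc$, a function $F\in\Sc_{\mu,L}(\Hc)$ and a solution starting at rest such that $t^\alpha(F(X(t))-F^\star)\to\infty$. In particular, no bound $O(t^{-\alpha})$ holds on $\Sc_{\mu,L}(\R^n)$ uniformly in $n$.
\end{theorem}

The upper bound combines a sharp flatness inequality with a Lyapunov argument of the kind used by \citet{ADR19}. The lower bound is the main point. It uses the oscillator bath again and is proved in Appendix C. For constant damping, with $L$ unrestricted, sharp examples were given by \citet{ADR22} and \citet{PVT}.

\begin{proof}[Proof of the upper bound]
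Let $x^\star=0$ and $f^\star=0$. Every $f\in\Sc_{\mu,L}$ satisfies \eqref{eq:interp} \citep{THG}. For the points $0$ and $x$, with $g=\nabla f(x)$, it gives
\[
f(x)\le\frac{2L\ip gx-\|g\|^2-\mu L\|x\|^2}{2(L-\mu)}\le\frac{L-\sqrt{\mu L}}{L-\mu}\ip gx=\frac{\ip gx}{\Gamma},\qquad\Gamma=1+\frac1{\sqrt\kappa}.
\]
Put $\sigma=2r/(\Gamma+2)$, so that $2(r-\sigma)=\sigma\Gamma=\alpha^\star$. The function $H=\En+\sigma\ip X{\dot X}/t$ satisfies
\[
\dot H=-\frac{r-\sigma}t\|\dot X\|^2-\frac\sigma t\ip{\nabla f(X)}X-\frac{\sigma(r+1)}{t^2}\ip X{\dot X}
\le-\frac{\alpha^\star}t\En-\frac{\sigma(r+1)}{t^2}\ip X{\dot X}.
\]
We have $|\ip X{\dot X}|\le\En/\sqrt\mu$. So for $t\ge t_0=2r/\sqrt\mu$,
\[
\frac\En2\le H\le\frac{3\En}2,\qquad \dot H\le\Big(-\frac{\alpha^\star}t+\frac{C_r}{\sqrt\mu\,t^2}\Big)H .
\]
Integrate from $t_0$. For $t\le t_0$, use $\En(t)\le\En(0)$.
\end{proof}

\section{Discussion}

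For worst-case rates in objective value, energy and distance, it suffices to study the ODE. Such a rate becomes an algorithm at the price of one gradient per $\sqrt{2/L}$ units of time, up to an arbitrarily small relative loss, and this price cannot be lowered. The only discrete Lyapunov inequality in the proof of the embedding is the one-step energy estimate of Lemma~\ref{lem:energy}.

The result has limits. The embedding raises the dimension, so it transfers only dimension-free statements. It does not preserve structure beyond smoothness and strong convexity. The constant $C$ is large and blows up as $\vartheta\to1$, so the endpoint $h=\sqrt{2/L}$ itself is not covered. Condition \eqref{eq:adm} excludes instantaneous restarts and dampings that blow up at the final time, such as those used to make gradients small. Extending the embedding to these dampings, and to equations with memory, would be a natural next step. We also do not know the exponent of Theorem~\ref{thm:exponent} in a fixed dimension $n\ge2$.

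\appendix
\section*{Appendix A. Completing Approximate Solutions}

In Appendices A and B we normalize $x^\star=0$, $f^\star=0$ and $h=1$. This replaces $f$, $\gamma(t)$ and $\nu$ by $h^2f$, $h\gamma(ht)$ and $h\nu$. Then $s:=1/L\in(1/2,1]$.

We choose constants $\varepsilon,M,\eta,K_1,K_2$ and an integer $T_0$, in this order, as functions of $A,\vartheta,\lambda$. After that we assume $\mu$ small enough. Constants implied by $\lesssim$ and $O(\cdot)$ depend only on $A,\vartheta,\lambda$ and not on these choices, while $C_*$ may depend on them. Since $\omega\le2/T_0+\sqrt\mu$ on $[T_0/2,\infty)$, we may take $\omega$, $\gamma$ and $|\dot\gamma|$ to be as small as we wish there.

Put $T_{i+1}=T_i+\lceil1/\omega(T_i)\rceil$, and call $[T_i,T_{i+1})$ \emph{block} $i$. Then $T_{i+1}\le2T_i$. On each block, $\omega$ varies by a factor of at most $2$ and has integral at most $2$. Let $I$ be the set of finite times in $[T_0,T]$, where $T\ge T_2$. We adjoin a symbol $\star$, standing for the minimizer, at which all functions of time are defined to be zero.

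Let $\bar\mu=(1+\lambda)\mu/2$. For a $C^2$ curve $X$ in a Hilbert space, define its \emph{force} $G=-\ddot X-\gamma\dot X$ and
\[
\Pi_X(t,\tau)=\ip{G(\tau)}{X(t)-X(\tau)}+\frac{\bar\mu}2\|X(t)-X(\tau)\|^2+\frac1{128}\|G(t)-G(\tau)\|^2 .
\]

\begin{definition}\label{def:approx}
An \emph{approximate solution} consists of a $C^2$ curve $X$ on $I$, a locally Lipschitz \emph{potential} $\Phi$, and nonnegative, measurable, locally bounded functions $q$ (the \emph{release}) and $\rho$ (the \emph{defect}), such that
\begin{enumerate}
\item[(a)] $\Phi(t)-\Phi(\tau)\ge\Pi_X(t,\tau)-\rho(t)-\rho(\tau)$ for $t,\tau\in I\cup\{\star\}$;
\item[(b)] $\int_\tau^t\ip G{\dot X}\ge\Pi_X(t,\tau)-\rho(\tau)(t-\tau)^2$ for $t,\tau\in I$ with $|t-\tau|\le1$;
\item[(c)] $|\ip G{\dot X}-\dot\Phi-q|\le\omega\rho$ and $q\le\rho$ almost everywhere.
\end{enumerate}
It is \emph{exact} if $q=\rho=0$.
\end{definition}

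Approximate solutions can be \emph{superposed}. Given a family of them with nonnegative weights, place the curves in the weighted orthogonal sum (or $L^2$ space), and add the functions $\Phi,q,\rho$ with the same weights. Conditions (a)--(c) are preserved. Note also that (a) with $\tau=\star$ gives $\Phi\ge-\rho$.

The first lemma removes the defect, provided that enough energy has recently been released.

\begin{lemma}\label{lem:bath}
There is a constant $M$ with the following property. Suppose that an approximate solution has $\rho\le b$ on blocks $0$ and $1$, where $b>0$, and that
\begin{equation}\label{eq:budget}
M\rho(t)\le\int_{T_{i-2}}^tq\qquad\text{for $t\in I$ in block $i\ge2$}.
\end{equation}
Then there are a curve $W$ and a function $U\ge\rho$ such that $(X,W)$ is exact with potential $\Phi+U$. Moreover $\|W\|\le\|\dot W\|$, and $U+\|\dot W\|^2+\|\ddot W\|^2\le C_*b$ at time $T_0$.
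\end{lemma}

\begin{proof}
Regard $L^2([1,2];\mathbb C)$ as a real Hilbert space. Let $c(t)$ be its element $\xi\mapsto e^{\mathrm i\xi t}$, and let $V(W)=\frac12\int_1^2\xi^2|W(\xi)|^2\dd\xi$. Then
\[
\|c\|=1,\qquad\ip c{\dot c}=0,\qquad\|\dot c\|^2=2V(c)=\tfrac73,\qquad\ddot c=-\nabla V(c).
\]
Also $|\ip{c(t)}{c(\tau)}|\le|2\sin((t-\tau)/2)/(t-\tau)|$. Hence any curve $W=a(t)c(t)$ with real $a$ satisfies
\begin{equation}\label{eq:sep}
\|W(t)-W(\tau)\|^2\gtrsim\big(a(t)^2+a(\tau)^2\big)\min\{1,(t-\tau)^2\}.
\end{equation}

Let $\varepsilon$ be small, put $M=12e^{18A}/\varepsilon$, and assume $\omega,\gamma,|\dot\gamma|\le\varepsilon$ on $I$. Fix a smooth probability density $\varphi$ supported in $[1,2]$. Set $Q=Mb$ on $(-\infty,T_0]$, and define
\[
a(t)^2=\frac37\int\varphi(\tau)Q(t-\tau)\dd\tau,\qquad W=ac,\qquad
\dot Q=\ip G{\dot X}-\dot\Phi-\gamma\|\dot W\|^2\ \text{ on }I .
\]
The amplitude $a(t)>0$ depends only on the values of $Q$ before $t-1$. So these equations can be solved on successive unit intervals while $Q$ stays positive. We claim that
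\begin{equation}\label{eq:Q}
Q>0,\qquad\rho\le\varepsilon Q,\qquad|\dot Q|\le5\varepsilon Q\qquad\text{on }I .
\end{equation}

Suppose this holds up to a time $t'\ge T_0$. Differentiating the convolution shows that, for $t\le t'+1$,
\begin{equation}\label{eq:slow}
|\dot a|+|\ddot a|+|\dddot a|\lesssim\varepsilon a,\qquad
\|\dot W(t)\|^2=(1+O(\varepsilon))\,Q(\min\{t,t'\}).
\end{equation}
Consider the times up to $t'+1$, stopping earlier if $Q$ falls to $Q(t')/2$ after $t'$. At these times $\tilde\gamma=\gamma\|\dot W\|^2/Q$ lies in $[0,3\gamma]$. Let $S$ be the measure with density $q$ plus a point mass $Mb$ at $T_0$, and put
\[
k(t,\tau)=e^{-\int_\tau^t\tilde\gamma},\qquad J(t)=\int_{[T_0,t]}k(t,\tau)\,S(\mathrm d\tau).
\]
By (c) and variation of constants, $|Q(t)-J(t)|\le\int_{T_0}^tk(t,\tau)\omega(\tau)\rho(\tau)\dd\tau$.

For $\tau$ in block $i$, write $\tau^-=T_{\max\{i-2,0\}}$. The hypotheses say that $M\rho(\tau)\le S([\tau^-,\tau])$. For $\tau'\in[\tau^-,\tau]$ we have $k(t,\tau)\le e^{18A}k(t,\tau')$. For fixed $\tau'$, the times $\tau$ with $\tau^-\le\tau'\le\tau$ lie in three blocks. Fubini's theorem therefore gives
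\[
\rho(t)\le\frac{e^{18A}}MJ(t),\qquad|Q(t)-J(t)|\le\frac{6e^{18A}}MJ(t).
\]
Hence $Q\ge J/2$ and $\rho\le\varepsilon Q$. It follows that $|\dot Q|\le q+\omega\rho+3\gamma Q\le5\varepsilon Q$. In particular $Q$ cannot halve in unit time, and \eqref{eq:Q} follows by induction.

Set $U=Q-\|\dot W\|^2/2$, and let $\Xi$ be the force of $W$. The equation for $Q$ says that
\begin{equation}\label{eq:chain}
\dot\Phi+\dot U=\ip G{\dot X}+\ip\Xi{\dot W}.
\end{equation}
By \eqref{eq:Q} and \eqref{eq:slow},
\[
U=V(W)+O(\varepsilon a^2)\ge\rho,\qquad\Xi=\nabla V(W)+\zeta,\qquad\|\zeta\|+\|\dot\zeta\|\lesssim\varepsilon a .
\]
Write $\Delta=W(t)-W(\tau)$. We have $V(\Delta)\ge\|\Delta\|^2/2$ and $\|\nabla V(\Delta)\|\le4\|\Delta\|$, and we may assume $\bar\mu\le1/4$. Since $V$ is quadratic,
\[
U(t)-U(\tau)-\Pi_W(t,\tau)\ge\tfrac18\|\Delta\|^2-O\big(\varepsilon(a(t)^2+a(\tau)^2)\big).
\]
If $|t-\tau|\ge1$ or one of the indices is $\star$, then \eqref{eq:sep} and \eqref{eq:Q} show that this is at least $\rho(t)+\rho(\tau)$ for small $\varepsilon$.

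If $|t-\tau|\le1$, the bound on $\dot\zeta$ gives instead
\[
\int_\tau^t\ip\Xi{\dot W}-\Pi_W(t,\tau)\ge\tfrac18\|\Delta\|^2-O\big(\varepsilon a(\tau)^2(t-\tau)^2\big)\ge\rho(\tau)(t-\tau)^2 .
\]
Add (a) in the first case. In the second, add (b) and use \eqref{eq:chain}. In both cases $(X,W)$ satisfies (a) with potential $\Phi+U$ and zero defect. Together with \eqref{eq:chain}, this is exactness.
\end{proof}

The second lemma supplies the start from rest.

\begin{lemma}\label{lem:rest}
Let $Y$ be exact on $I$ with potential $\Phi$, and suppose that $\|Y\|\le D$. Let $p$ be a point such that
\[
\|Y(T_0)-p\|^2+\|\dot Y(T_0)\|^2+\|\ddot Y(T_0)\|^2\le b\le D^2 .
\]
Then, after adding one coordinate, there are a function $F\in\Sc_{\lambda\mu,129}$ with minimum $0$ at the origin and a solution $(\tilde Y,\tilde w)$ for $F$, starting at rest, such that
\[
\tilde Y(0)=p,\qquad\tilde w(0)^2\le C_*D\sqrt b,\qquad\tilde Y=Y\ \text{ and }\ F(\tilde Y,\tilde w)\ge\Phi\ \text{ on }I .
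\]
\end{lemma}

\begin{proof}
\emph{Extension.} Adding (a) for $(t,\tau)$ and $(\tau,t)$ gives $\|G(t)-G(\tau)\|\le64\|Y(t)-Y(\tau)\|$. In particular $\|G\|\le64D$. Extend $Y$ to a $C^2$ curve $\tilde Y$ on $[0,T_0]$ that equals $p$ on $[0,1]$. To do so, use a smooth cutoff to pass from $p$ to the quadratic Taylor polynomial of $Y$ at $T_0$. Extend $\Phi$ by the chain rule in (c).

On $[0,T_0+1]$, the velocity, the force and the Lipschitz constant of the force are at most $C_*\sqrt b$. On the last unit interval this follows from Gronwall's inequality. Put $\hat t=\max\{t,1\}$ and $\ell(t,\tau)=\min\{1,|\hat t-\hat\tau|\}$, with $\ell=1$ if an index is $\star$. If at least one of $t,\tau$ lies in $[0,T_0]$, then
\begin{equation}\label{eq:early}
\Phi(t)-\Phi(\tau)-\Pi_{\tilde Y}(t,\tau)\ge-C_*D\sqrt b\;\ell(t,\tau)^2 .
\end{equation}
For $\ell<1$ this follows from the chain rule and the Lipschitz bound. For $\ell=1$, replace each index in $[0,T_0]$ by $T_0$. This changes the left-hand side by at most $C_*D\sqrt b$ and makes it nonnegative.

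\emph{A ramp.} Let $m$ be a small constant, chosen below in terms of $A$ and $T_0$, and assume $\mu\le m$. Let $w$ solve \eqref{eq:ode} with $w(0)=1$ for the scalar function $\psi(w)=(mw_+^2+\mu w^2)/2$. Its energy is at most $m$. Put $t_1=1/(2\sqrt m)$, which we may assume exceeds $T_0+1$. On $(0,t_1]$ we have $\gamma\le2A/t$, so \eqref{eq:volterra} gives
\[
w(t)\ge1-mt^2\ge\frac34,\qquad-\dot w(t)\ge\frac{3mt}{4(2A+1)}.
\]
In particular $\dot w(t_1)^2\ge c_1m$, where $c_1\in(0,1)$ depends only on $A$.

We claim that $w(t)\le w(T_0+1)$ for all $t\ge T_0+1$. This is clear if $w$ is monotone, as it is when $\mu=0$. Otherwise, let $t_2>t_1$ be the first time at which $\dot w=\dot w(t_1)/2$. On $[t_1,t_2]$ we have $0<-\dot w\le\sqrt{2m}$ and $\psi'(w)\ge-\sqrt{2m\mu}$. So $\psi(w)$ grows at a rate of at most $2m\sqrt\mu$.

If $t_2-t_1\le c_1/(8\sqrt\mu)$, the energy lost on $[t_1,t_2]$ is therefore at least $3c_1m/8-c_1m/4$. If not, then $\gamma\dot w^2\ge c_1m\sqrt\mu/(4A)$ for a time $c_1/(8\sqrt\mu)$, by the lower bound in \eqref{eq:adm}. In both cases the loss is at least $c_2m$, where $c_2>0$ depends only on $A$. Hence $w\le\sqrt{1-c_2}$ after $t_2$. Choosing $m$ so that $1-m(T_0+1)^2\ge\sqrt{1-c_2}$ proves the claim.

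\emph{Conclusion.} For small $\mu$ and all pairs of indices,
\[
\psi(w(t))-\psi(w(\tau))-\Pi_w(t,\tau)\ge\frac m4\big(w(t)_+-w(\tau)_+\big)^2 .
\]
For the pairs in \eqref{eq:early}, the bound on $\dot w$ and the claim show that the right-hand side is at least $\ell(t,\tau)^2/C_*$. Superpose $\tilde Y$ and $w$, giving $w$ the weight $C_*D\sqrt b$. Then (a) holds with zero defect for all times up to $T$ and for $\star$.

For small $\mu$, this implies \eqref{eq:interp} with parameters $\lambda\mu$ and $\lambda\mu+128$. The interpolating function $F$ has gradient equal to the force along the curve. Its value and gradient vanish at the origin.
\end{proof}

\section*{Appendix B. Proof of Theorem~\ref{thm:main}}

We construct an approximate solution that satisfies \eqref{eq:budget}. We will need runs with \emph{extra friction} $\eta_k\in[0,1]$, where $\eta_k=0$ for $k<T_0$. In such a run, $\beta_{k+1}$ is replaced by $\beta_{k+1}-\eta_k\omega(k)$. These coefficients are still in $[0,1]$, so Lemma~\ref{lem:energy} applies.

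For $t$ in block $i$, and with $T_{-1}=0$, write
\[
\delta=\omega(t)^{1/3},\qquad\bar E=E_{T_{i-1}},\qquad\bar\eta=\max_{T_{i-1}\le k<T_{i+2}}\eta_k,\qquad
\bar\zeta=(\delta+\bar\eta)\,\omega(t)\sqrt{\bar E}.
\]

\begin{lemma}\label{lem:copies}
Consider a run with extra friction such that $\|x_k\|\lesssim D$ for $k\le T+2$. The delayed copies $Z(t-\sigma\omega(t)^{-2/3})$, $\sigma\in[0,1]$, form an approximate solution $X$ in $L^2([0,1];\R^n)$ with
\begin{gather}
\Phi\ge f(\bar x)-\rho,\qquad E_{\lceil t\rceil}\le\Phi+\tfrac12\|\dot X\|^2\le E_0,\label{eq:dom}\\
\rho\lesssim\delta\bar E+\min\{D\bar\zeta,\ \bar\zeta^2/\mu\},\label{eq:defect}\\
\int_{T_{i-2}}^tq\ge\sum_{T_{i-2}\le k<T_{i-1}}\big(d_k+\eta_k\omega(k)\|v_k\|^2\big)\qquad\text{for $t$ in block $i\ge2$}.\label{eq:release}
\end{gather}
When $\mu=0$, the minimum in \eqref{eq:defect} means its first entry.
\end{lemma}

\begin{proof}
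We first treat a single copy. Fix $\sigma$, and let
\[
\theta(t)=t-\sigma\omega(t)^{-2/3},\qquad X(t)=Z(\theta(t)),\qquad k=\lfloor\theta\rfloor .
\]
Then $0\le1-\dot\theta\lesssim\delta$ and $|\ddot\theta|+|\dddot\theta|\lesssim\delta\omega$. Let $\tilde E$ be the piecewise linear interpolation of $(E_j)$, and define
\[
\Phi=\tilde E(\theta)-\tfrac12\|\dot X\|^2,\qquad q=\dot\theta\,\big(d_k+\eta_k\omega(k)\|v_k\|^2\big),\qquad
\rho_0=\delta\bar E+\sum_{|j-\theta|\le2/\delta}\|g_j\|^2 .
\]
All indices used below are within $2\delta^{-2}$ of $t$. Since $\omega=\delta^3$ is small, they exceed $T_{i-1}$, and their energies are at most $\bar E$.

Write $f_j=f(y_j)$ and $e_j=(1-\beta_j)v_{j-1}$, so that $\|e_j\|\lesssim\omega\sqrt{\bar E}$. The scheme gives
\begin{equation}\label{eq:diff}
\begin{aligned}
u_{j+1}-u_j&=-g_j-e_{j+1},&\qquad y_j-y_{j-1}&=u_j-sg_{j-1},\\
z_j-z_{j-1}&=u_j+se_j,& z_{j+1}-2z_j+z_{j-1}&=-g_j-(1-s)e_{j+1}-se_j .
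\end{aligned}
\end{equation}

\emph{Local estimates.} Convexity at $y_j$ and \eqref{eq:diff} give
\begin{equation}\label{eq:almostconvex}
f_j-f_{j-1}-O(\epsilon_j)\le\ip{g_j}{u_j}\le f_{j+1}-f_j+O(\epsilon_j),
\end{equation}
where $\epsilon_j=\|g_{j-1}\|^2+\|g_j\|^2+\omega^2\bar E$. On the window $|j-\theta|\le2/\delta-1$, the $\epsilon_j$ sum to $O(\rho_0)$. So the increments of $(f_j)$ are nondecreasing on this window, up to a total error $O(\rho_0)$. Also $0\le f_j\lesssim\bar E$.

Let $|j-k|\le6$. Compare $f_{j+1}-f_j$ with the average of the next $\lceil1/\delta\rceil$ increments and with the average of the previous $\lceil1/\delta\rceil$ increments. Both averages are $O(\delta\bar E)$, so $|f_{j+1}-f_j|\lesssim\rho_0$. By \eqref{eq:almostconvex}, $|\ip{g_j}{u_j}|\lesssim\rho_0$ for $|j-k|\le5$.

Call a vector \emph{small} if it is a linear combination, with bounded coefficients, of the $g_j$ with $|j-k|\le5$, plus a vector of norm $O(\omega\sqrt{\bar E})$. Since $u_j-u_k$ is small for these $j$, every small vector $\xi$ satisfies
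\begin{equation}\label{eq:small}
\|\xi\|^2+|\ip\xi{u_k}|\lesssim\rho_0 .
\end{equation}
Strong convexity between $y_{k-1}$ and $y_k$ now gives $\mu\|u_k\|^2\lesssim\rho_0$.

The B-spline reproduces linear sequences. Its derivatives $Z'$ and $Z''$ are convex combinations of neighboring first and second differences of $(z_j)$, and $Z'''$ is a difference of second differences. By \eqref{eq:diff}, the vectors $Z'-u_k$, $Z''$ and $Z'''$ are small on $[\theta-1,\theta+1]$. So are
\[
X-y_k-(\theta-k-s)u_k\qquad\text{and}\qquad y_j-y_k-(j-k)u_k\quad(|j-k|\le2).
\]
It follows that $E_k$ and $E_{k+1}$ both equal $f_k+\|u_k\|^2/2+O(\rho_0)$, and that $\|\dot X\|^2$ and $\|v_k\|^2$ both equal $\|u_k\|^2+O(\rho_0)$. Thus $\Phi=f_k+O(\rho_0)$ and $d_k\lesssim\rho_0$.

Since $|\theta-k-s|\le1$, the point $X$ is a convex combination of $y_{k-1}+\xi$ and $y_{k+1}+\xi$ for some small $\xi$. Convexity and smoothness give
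\begin{equation}\label{eq:upper}
f(X)\le\Phi+O(\rho_0).
\end{equation}

\emph{The force.} By \eqref{eq:adm} and \eqref{eq:match}, for $|j-k|\le5$,
\begin{equation}\label{eq:friction}
1-\beta_{j+1}=\gamma(t)+\eta_j\omega(j)+O(\delta\omega).
\end{equation}
We have $G=-\dot\theta^2Z''-(\ddot\theta+\gamma\dot\theta)Z'$. Substitute \eqref{eq:diff} and \eqref{eq:friction}. The terms $\gamma(t)u_k$ cancel, and we obtain
\[
G=\dot\theta^2g+\zeta,\qquad\|\zeta\|\lesssim\bar\zeta+\omega\sum_{|j-k|\le5}\|g_j\|,
\]
where $g$ is a convex combination of $g_k$ and $g_{k+1}$. In particular $G$ is small. Differentiating the first formula for $G$ shows that $\dot G$ is small almost everywhere on $[t-1,t+1]$.

\emph{Conditions (a)--(c).} Condition (b) holds with defect $O(\rho_0)$. This follows from \eqref{eq:small}, the smallness of $\dot G$ and the bound on $\mu\|u_k\|^2$.

For (c), Lemma~\ref{lem:energy} and \eqref{eq:friction} give
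\[
\ip G{\dot X}-\dot\Phi=\dot\theta\,(E_k-E_{k+1})-\gamma\|\dot X\|^2=q+O(\omega\rho_0),\qquad q\lesssim\rho_0 .
\]

For (a), evaluate all local quantities at the time $\tau$. For $j\in\{k,k+1\}$ we have $|\ip{g_j}{y_j-X}|+\mu\|y_j-X\|^2\lesssim\rho_0$. Put $\mu_1=(\mu+\bar\mu)/2$. Strong convexity at these two points $y_j$ gives, for every $z$,
\[
f(z)-\Phi\ge\ip g{z-X}+\frac{\mu_1}2\|z-X\|^2-O(\rho_0).
\]
Multiply by $\dot\theta^2$, and use $f(z)\ge0$ and $\Phi\le\bar E$. Then
\[
f(z)-\Phi\ge\ip G{z-X}+\frac{\dot\theta^2\mu_1}2\|z-X\|^2-\ip\zeta{z-X}-O(\rho_0).
\]
Take $z=0$, or take $z=X(t)$ and use \eqref{eq:upper} at the time $t$. The term containing $\zeta$ is $O(D\|\zeta\|)$. If $\mu>0$, it is also at most
\[
\frac{\dot\theta^2\mu_1-\bar\mu}2\|z-X\|^2+O(\|\zeta\|^2/\mu).
\]
Since $\|G\|^2\lesssim\rho_0$, condition (a) holds with defect $O(\rho_0+\min\{D\|\zeta\|,\|\zeta\|^2/\mu\})$. The case $\tau=\star$ follows from \eqref{eq:upper} and $f\ge\mu\|\cdot\|^2/2$.

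\emph{Averaging.} Now superpose over $\sigma\in[0,1]$. For fixed $t$, the point $\theta$ is uniformly distributed on an interval of length $\delta^{-2}$. By Lemma~\ref{lem:energy}, $\sum_{j\ge T_{i-1}}\|g_j\|^2\lesssim\bar E$. Hence
\[
\int_0^1\rho_0\dd\sigma\lesssim\delta\bar E,\qquad
\int_0^1\|\zeta\|^2\dd\sigma\lesssim\bar\zeta^2+\omega^2\delta^2\bar E\lesssim\bar\zeta^2 .
\]
This proves \eqref{eq:defect}. The bounds \eqref{eq:dom} follow from \eqref{eq:upper}, Jensen's inequality and $\theta\le t$. Finally, \eqref{eq:release} holds because $\theta(T_{i-2})\le T_{i-2}$ and $\theta(t)\ge T_{i-1}$.
\end{proof}

The next two lemmas provide the release. At late times it comes from extra friction, and at early times from slow scalar oscillators. In both cases a friction of relative size $\eta$ releases energy of order $\eta$ and creates a defect only of order $\eta^2$.

Let $i_*$ be the first index with $T_{i_*}\ge1/(8\sqrt\mu)$, and let $i_*=\infty$ if $\mu=0$. For small $\mu>0$ we have $i_*\ge3$ and $T_{i_*+1}\le1/(2\sqrt\mu)$, and $\omega\le9\sqrt\mu$ from $T_{i_*}$ on. For $i\le i_*+1$ we have $\omega(T_i)\le3/(2T_i)$ and $T_{i+1}\ge5T_i/3$.

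\begin{lemma}\label{lem:late}
For any run with extra friction and any $i\ge i_*$,
\[
E_{T_i}\lesssim S:=\sum_{T_i\le k<T_{i+1}}\big(d_k+\omega(k)\|v_k\|^2\big).
\]
\end{lemma}

\begin{proof}
Write $a=T_i$, $b=T_{i+1}$ and $\ell=b-a$. On the block, $\omega$ is comparable to $1/\ell$. Also $\mu\ell^2\gtrsim1$, so $\|y_k\|\lesssim\ell\sqrt{E_a}$. Lemma~\ref{lem:energy} gives $E_a-E_b\lesssim S$.

Let $\phi_k=\min\{k-a,b-k\}/\ell^2$ for $a\le k\le b$, so that $\sum\phi_k\gtrsim1$. By convexity, \eqref{eq:diff} and summation by parts,
\[
\sum_k\phi_kf(y_k)\le\sum_k\phi_k\ip{g_k}{y_k}
=\sum_{a<k\le b}\ip{u_k}{\phi_ky_k-\phi_{k-1}y_{k-1}}-\sum_k\phi_k\ip{e_{k+1}}{y_k}.
\]
We have $\|u_k\|\le\|v_{k-1}\|$, $\|e_{k+1}\|\lesssim\|v_k\|/\ell$ and
\[
\|\phi_ky_k-\phi_{k-1}y_{k-1}\|\lesssim\big(\|v_{k-1}\|+\|g_{k-1}\|+\sqrt{E_a}\big)/\ell .
\]
By the Cauchy--Schwarz inequality, $\sum\phi_kf(y_k)\lesssim S+\sqrt{SE_a}$. Since $E_b\le f(y_k)+\|v_k\|^2/2$ for $k<b$, the same bound holds for $E_b$. Thus $E_a\lesssim S+\sqrt{SE_a}$, which proves the lemma.
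\end{proof}

\begin{lemma}\label{lem:earlyosc}
Let $1/T_0\le\eta\le1$, $2\le i\le i_*+1$ and $T_i\le T$. There is a scalar approximate solution $w$ with
\[
|w|\le T_i,\qquad|\dot w|\le1,\qquad|\ddot w|\lesssim1,\qquad0\le\Phi\le\tfrac12,\qquad\int_{T_{i-1}}^{T_i}q\gtrsim\eta .
\]
Its defect is $O(\eta^2)$ on block $i-1$ and zero elsewhere.
\end{lemma}

\begin{proof}
Put $m=T_i^{-2}\ge4\mu$. Let $\varphi$ be a smooth cutoff with values in $[0,1]$ and $|\dot\varphi|\le2$, supported in $[T_{i-1}+1,T_i-1]$ and equal to $1$ on $[T_{i-1}+2,T_i-2]$. Solve
\[
\ddot w+\gamma\dot w+\zeta+mw=0,\qquad\zeta=\eta\varphi\dot w/T_i,\qquad w(0)=T_i,\quad\dot w(0)=0 .
\]
Set $\Phi=mw^2/2$ and $q=\zeta\dot w$. The energy $\Phi+\dot w^2/2$ is at most $1/2$, which gives the first four bounds.

On $(0,T_i]$ the total friction is at most $(2A+1)/t$. As in \eqref{eq:volterra}, we obtain $w\ge T_i/2$ and $-\dot w(t)\gtrsim t/T_i$ there. This gives the lower bound on the release.

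The force is $G=mw+\zeta$. So $G\dot w-\dot\Phi=q$, and $q+|\zeta|+|\dot\zeta|\lesssim\eta/T_i\le\eta^2$. With $\Delta=w(t)-w(\tau)$,
\[
\Phi(t)-\Phi(\tau)-\Pi_w(t,\tau)=\frac{m-\bar\mu}2\Delta^2-\zeta(\tau)\Delta-\frac{(m\Delta+\zeta(t)-\zeta(\tau))^2}{128}
\ge-\frac{2(\zeta(t)^2+\zeta(\tau)^2)}m .
\]
Since $\zeta^2/m\le\eta^2\varphi^2$, this proves (a). For (b), note that
\[
\int_\tau^t(G-G(\tau))\dot w=\frac m2\Delta^2+\int_\tau^t(\zeta-\zeta(\tau))\dot w,
\]
and use the bound on $\dot\zeta$ and the support of $\varphi$.
\end{proof}

We can now assemble the pieces.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $E_0>0$, since otherwise the run is constant and we can take $F=f$.

\emph{The superposition.} For each block $i\ge i_*$ with $T_i\le T$, make an independent random choice. With probability $p_i=K_1\omega(T_i)^{1/3}$, set $\eta_k=\eta$ throughout the block. In all other cases set $\eta_k=0$. For small $\mu$ we have $p_i\le1/2$.

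Every resulting run agrees with the given run up to step $T_{i_*}$. If $T_{i_*}\le T$, then afterwards $\|x_k\|^2\le2E_{T_{i_*}}/\mu\le128D^2$. Single steps have length $O(D)$, so Lemma~\ref{lem:copies} applies to all these runs. Superpose their approximate solutions, weighted by probability.

Then add the oscillators of Lemma~\ref{lem:earlyosc}, giving the one with index $i$ the weight $K_2b_i$, where
\[
b_i=T_i^{-4/3}D\min\{\sqrt{E_0},\,D/T_i\}.
\]
These $T_i$ grow geometrically. Splitting the sums at $T_i=D/\sqrt{E_0}$ gives
\begin{equation}\label{eq:cost}
\sum_ib_i\lesssim D\sqrt{E_0},\qquad\sum_iT_i^2b_i\lesssim E_0^{1/6}D^{5/3}.
\end{equation}
In particular, the superposition is a well-defined $C^2$ curve $X$.

\emph{Condition \eqref{eq:budget} in a block $i\ge i_*+2$.} The oscillators have no defect here. The energy $E_{T_{i-2}}\ge\bar E$ is independent of the choices made in blocks $i-2,\dots,i+1$. Use \eqref{eq:defect} with $\omega^2\lesssim\mu$, and \eqref{eq:release} with Lemma~\ref{lem:late}. They give
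\[
\rho(t)\lesssim\delta\,(1+K_1\eta^2)\,\mathbb E E_{T_{i-2}},\qquad
\int_{T_{i-2}}^tq\gtrsim\delta K_1\eta\,\mathbb E E_{T_{i-2}} .
\]

\emph{Condition \eqref{eq:budget} in a block $2\le i\le i_*+1$.} Here $\bar E$ is not random, $\sqrt{\bar E}\le\min\{\sqrt{E_0},2D/T_i\}$, and $\mathbb E\bar\eta\lesssim K_1\delta$. Also $b_{i+1}\le b_i$. By \eqref{eq:defect} and Lemma~\ref{lem:earlyosc},
\[
\rho(t)\lesssim(1+K_1+K_2\eta^2)\,b_i,\qquad\int_{T_{i-2}}^tq\gtrsim K_2\eta\,b_i .
\]
Choose $\eta$ small in terms of $M$, then $K_1$ large, and then $K_2$ large. Now \eqref{eq:budget} holds in all blocks $i\ge2$. On blocks $0$ and $1$ we have $\rho\le b:=C_*D\sqrt{E_0}$, because $E_0\le D^2$.

\emph{Completion.} Lemma~\ref{lem:bath} gives an exact curve $Y=(X,W)$. Its potential is nonnegative and its energy is nonincreasing. By \eqref{eq:dom} and \eqref{eq:cost}, that energy is at most $C_*b$ at time $T_0$. Hence $\|W\|^2\le\|\dot W\|^2\le C_*b$, and $\|Y\|\le C_*D$.

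Let $p$ be the point that equals $x_0$ in every copy of every run, equals $w(T_0)$ in each oscillator, and is zero in the bath. Apply Lemma~\ref{lem:rest}, with $b$ and $D$ enlarged by constant factors. We obtain a function $F$ and a solution starting at rest. By \eqref{eq:cost}, the squared norm of its initial point is at most
\[
\|x_0\|^2+C_*E_0^{1/6}D^{5/3}+C_*E_0^{1/4}D^{3/2}\le\|x_0\|^2+C_*E_0^{1/6}D^{5/3}.
\]

\emph{Projection.} Let $\pi$ be the probability that no extra friction is used. On this event the run is the given one. Embed $\R^n$ isometrically by sending $x$ to the element that equals $x/\sqrt\pi$ on this event, for all $\sigma$, and is zero elsewhere. On $I$, the projection of the solution is then $\sqrt\pi\,\bar x(t)$.

Every component has $\Phi\ge-\rho$, and $U\ge\rho$. By \eqref{eq:dom}, the value of $F$ on the solution is therefore at least $\pi f(\bar x(t))$, and the energy at time $k$ is at least $\pi E_k$. Dilate the solution by $\pi^{-1/2}$, and replace $F$ by $F(\sqrt\pi\,\cdot)/\pi$, which lies in the same class. This proves (i) and (ii). It also proves (iii) with $1/\pi$ in place of $e^{C\chi}$.

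It remains to bound $\log(1/\pi)\le2\sum p_i$. The times $T_i\le1/\nu$ grow geometrically, so they contribute at most $C_*T_{i_*}^{-1/3}\le C_*\mu^{1/6}$. There are $O(1+\nu T)$ other blocks, and each contributes at most $C_*\mu^{1/6}$. Hence $\log(1/\pi)\le C_*\chi$.
\end{proof}

\section*{Appendix C. Proof of the Lower Bound in Theorem~\ref{thm:exponent}}

In this appendix, constants may depend on all parameters except the large time $T_0$. By the \emph{slack} of a pair of indices we mean the left-hand side of \eqref{eq:interp} minus its right-hand side.

Let $J\subset(\sqrt\mu,\sqrt L)$ be a short closed interval around $(\mu L)^{1/4}$, with normalized Lebesgue measure. In $L^2(J;\mathbb C)$, let $c(t)(\xi)=e^{\mathrm i\xi t}$ and $V(W)=\frac12\int\xi^2|W|^2$. Put
\[
k=\int\xi^2,\qquad u_0=\min_{\xi\in J}\frac{(\xi^2-\mu)(L-\xi^2)}{2(L-\mu)}.
\]
For the quadratic $V$, two points that differ by $\Delta$ have slack at least $u_0\|\Delta\|^2$.

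Choose $0<u<u_0$ and put $\alpha'=rk/(k+u)$. As $J$ shrinks, $u_0/k$ tends to $(\sqrt\kappa-1)/(2\sqrt\kappa+2)$. So $\alpha'$ can be made arbitrarily close to $\alpha^\star$, and we arrange that $\alpha'<\alpha$. For $t\ge T_0$, define
\[
a(t)=t^{-\alpha'/2},\qquad W=ac,\qquad\Phi(t)=\int_t^\infty\frac r\tau\|\dot W(\tau)\|^2\dd\tau-\frac12\|\dot W(t)\|^2 .
\]
The force $G=-\ddot W-r\dot W/t$ satisfies $\dot\Phi=\ip G{\dot W}$. Since $\|\dot W\|^2=(k+O(t^{-2}))a^2$, we have
\[
\Phi=V(W)+ua^2+O(a^2/t^2),\qquad G=\nabla V(W)+\zeta,\qquad\|\zeta\|+\|\dot\zeta\|=O(a/t).
\]

Write $\Delta=W(t)-W(\tau)$. The slack of the pair $(t,\tau)$ is at least
\[
u_0\|\Delta\|^2-ua(\tau)^2-O\big((a(t)^2+a(\tau)^2)/T_0\big).
\]
Choose $\Lambda$ so that $u_0(1-|\ip{c(t)}{c(\tau)}|)\ge(u_0+u)/2$ whenever $|t-\tau|\ge\Lambda$. For large $T_0$, the slack is then nonnegative if $|t-\tau|\ge\Lambda$ or if one index is $\star$.

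If $|t-\tau|\le\Lambda$, the chain rule shows that the slack is at least
\[
u_0\|\Delta\|^2-O\big(a(\tau)^2(t-\tau)^2/T_0\big).
\]
As in \eqref{eq:sep}, we have $\|\Delta\|^2\gtrsim a(\tau)^2(t-\tau)^2$ in this range. So the slack is again nonnegative for large $T_0$. Fix such a $T_0$. From now on, constants may depend on it.

Extend $W$ to $[0,T_0]$ by a smooth curve that is constant on $[0,1]$, and extend $\Phi$ by the chain rule. As in \eqref{eq:early}, pairs with an index in $[0,T_0]$ have slack at least $-O(\ell(t,\tau)^2)$.

To repair them, let $Y$ solve \eqref{eq:ode} for $V$, starting from the constant function $1$. Then $Y(t)(\xi)=\phi(\xi t)$, where $\phi(t)$ is the multiple of $t^{-(r-1)/2}J_{(r-1)/2}(t)$ with $\phi(0)=1$, and $J_{(r-1)/2}$ is the Bessel function of the first kind. The function $\phi$ is entire, has $\phi''(0)\ne0$, and tends to zero at $+\infty$. By analyticity, $Y$ is injective on $[0,\infty)$, never vanishes, and has $\dot Y(t)\ne0$ for $t>0$. Also $Y(t)\to0$. By compactness, $\|Y(t)-Y(\tau)\|\gtrsim\ell(t,\tau)$ for the pairs in question.

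The slack of $Y$ is at least $u_0\|Y(t)-Y(\tau)\|^2$ for all pairs. Superposing $W$ with a large multiple of $Y$ therefore makes every slack nonnegative. Interpolation gives a function $F\in\Sc_{\mu,L}$ with minimum $0$ at the origin, and a solution $X$ starting at rest, such that
\[
F(X(t))\ge\Phi(t)\gtrsim t^{-\alpha'}\qquad\text{for large }t .
\]
Since $\alpha'<\alpha$, this proves the lower bound. The statement about $\R^n$ follows from Section~\ref{sec:basic}. \qed

\end{document}
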